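# Counting the Facets of the Precedence-Constrained Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The polytope defined by precedence constraints on $n$ binary variables has $O(n^2)$ facets. This paper asks how many facets the convex hull of feasible integer points can have after one knapsack constraint is added. If the partial order has $e$ linear extensions, there are at most $(n+1)e$ facets. If the order has at least a constant multiple of $\log n\log\log n$ isolated elements, an explicit constraint produces at least $e\,n^{-O((\log\log n)^2)}$ facets. In particular, a simple knapsack polytope can have $(n-O((\log\log n)^2))!$ facets, which exceeds the best previous lower bound for arbitrary 0/1 polytopes. For arbitrary 0/1 polytopes the same method gives $(n-O(\log\log n))!$, against the known upper bound $O((n-2)!)$.

## 1 Introduction

Precedence constraints define an integral polytope with a short linear description. Boyd [1988] began the study of what one additional knapsack constraint does to this description. He found several classes of facets and showed that a facet of a subproblem can be lifted one variable at a time, in any order that respects the precedence constraints. He also observed that the resulting facet usually depends on the order. Further facets and lifting results were given by Park and Park [1997], van de Leensel, van Hoesel, and van de Klundert [1999], and Boland et al. [2012].

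The present work asks how large the complete description can be. The answer turns out to be governed by the number of admissible lifting orders, that is, by the number $e(V)$ of linear extensions of the partial order $V$. Let $f(V)$ be the largest number of facets that one knapsack constraint can produce, and let $n=|V|$. We prove that

$$e(V)\,n^{-O((\log\log n)^2)}\;\le\; f(V)\;\le\;(n+1)\,e(V).$$

The upper bound holds for every order. The lower bound holds whenever a constant multiple of $\log n\log\log n$ variables occur in no precedence constraint. The order on the other variables is arbitrary. Some assumption of this kind is needed, as the example of two disjoint chains shows.

The result is of interest even when there are no precedence constraints. The facets of the simple knapsack polytope have been studied since the work of Balas [1975] and Padberg [1975], and it is classical that there can be exponentially many. Even extended formulations can require exponential size (Pelleriti and Pokutta [2026]). We know of no earlier superexponential lower bound. The inequality above gives knapsack polytopes with $(n-O((\log\log n)^2))!$ facets.

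This also improves what is known about $g(n)$, the largest number of facets of any $n$-dimensional 0/1 polytope, whose growth was asked about by Fukuda and by Ziegler [2000]. Bárány and Pór [2001] proved that $g(n)$ is superexponential, and Gatzouras, Giannopoulos, and Markoulakis [2005] obtained $n^{(1/2-o(1))n}$. Fleiner, Kaibel, and Rote [2000] proved $g(n)=O((n-2)!)$. The closest earlier work is that of Castillo and Ferroni [2026], who proved $\log(n!/g(n))=O((\log n)^2)$ and asked whether the true order is $\log n$ or $(\log n)^2$. Our knapsack polytopes already exclude the second alternative. Without the knapsack restriction we obtain $O(\log n\log\log n)$. Whether the last factor can be removed remains open.

Castillo and Ferroni attach a few auxiliary coordinates to the layers of a cube so that every permutation of the other coordinates gives a facet. Section 4 is a version of their idea for partial orders. Used alone, it loses a factor of about $n$ for each auxiliary coordinate. Two further steps are taken here. The first recovers nearly all of this loss by making the auxiliary coordinates contribute facets of their own. The second enforces the whole construction by one linear constraint without giving the gain back.

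Section 2 fixes notation, and Section 3 states the main theorem and proves the upper bound. Section 4 associates a face with every linear extension. Section 5 shows how to obtain a large class of facets from such faces. Section 6 constructs the knapsack constraint, and Section 7 treats general 0/1 polytopes.

## 2 Background and Notation

The elements of a finite partially ordered set $(V,\preceq)$ are called vertices. A vertex is *isolated* if it is comparable to no other vertex. A *lower ideal* is a set containing all predecessors of its members, and $\ell(S)$ is the smallest lower ideal containing $S$. We write $x^S$ for the incidence vector of $S$ and $x(S)$ for $\sum_{i\in S}x_i$. Logarithms are to base 2, and all implied constants are absolute.

A *linear extension* is an indexing of $V$ by $1,\dots,|V|$ with the following property.

**Property 1** *Every vertex has a larger index than each of its strict predecessors.*

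The number of linear extensions is $e(V)$. If $V$ has $n$ vertices and is obtained from an order $V_0$ on $m$ vertices by adding isolated vertices, then

$$e(V)=e(V_0)\,n!/m!\;\le\; e(V_0)\,n^{n-m}.\tag{1}$$

Polytopes need not be full-dimensional. A facet is a face whose dimension is one less than that of the polytope. Two standard facts will be used.

**Lemma 1** *A polytope has at least as many facets as any of its nonempty faces.*

**Proof:** Let $\Phi$ be a facet of the face $F$. Some facet of the polytope contains $\Phi$ but not $F$, and its intersection with $F$ is then $\Phi$. □

**Lemma 2** *If $r_0,\dots,r_k$ are integers of absolute value less than an integer $B$ and $\sum_i B^ir_i=0$, then every $r_i$ is zero.*

**Proof:** The first nonzero $r_i$ would be divisible by $B$. □

Lemma 2 gives the classical way of replacing several equations in binary variables by one (cf. Bradley [1971]).

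## 3 The Problem

Given $a:V\to\mathbb R_{\ge0}$ and $\alpha\ge0$, the precedence-constrained knapsack polytope is

$$P=\operatorname{conv}\{x^S: S\text{ is a lower ideal of }V,\ a(S)\le\alpha\}.$$

Let $n=|V|$, and let $f(V)$ be the maximum number of facets of $P$ over all $a$ and $\alpha$. The upper bound adapts a volume argument of Bárány (see Ziegler [2000]).

**Proposition 1** *Every partial order satisfies $f(V)\le(n+1)e(V)$.*

**Proof:** The vertices $i$ with $a(\ell(i))\le\alpha$ form a lower ideal $V'$, and $e(V')\le e(V)$. The polytope $P$ lies in $\mathbb R^{V'}$ and has full dimension there (Boyd [1988], Proposition 1). We may therefore assume $V'=V$.

The convex hull of all lower ideals has volume $e(V)/n!$ (Stanley [1986]). Triangulate $P$ using its extreme points. Each simplex has volume at least $1/n!$, so there are at most $e(V)$ simplices. Each has $n+1$ facets, and every facet of $P$ contains one of these. □

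The main result is that this bound is nearly attained.

**Theorem 1** *There is a constant $\kappa$ such that the following holds for all sufficiently large $n$. If $V$ has $n$ vertices, of which at least $\kappa\log n\log\log n$ are isolated, then*

$$f(V)\ge e(V)\,n^{-\kappa(\log\log n)^2}.$$

*The constraint can be chosen with integer coefficients at most $n^{\kappa\log\log n}$, all equal to 1 except on at most $\kappa\log n\log\log n$ isolated vertices.*

The proof is completed in Section 6.

**Corollary 1** *For all sufficiently large $n$ there is a simple knapsack polytope on $n$ items with at least $(n-O((\log\log n)^2))!$ facets. The same lower bound holds for $f(V)$ whenever $V$ contains $n$ pairwise incomparable vertices.*

**Proof:** Apply Theorem 1 with all vertices isolated, so that $e(V)=n!$. For $n\ge4$ and $k\le n/2$ we have $(n-k)!\le n!\,n^{-k/2}$, which gives the first statement.

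For the second, place this constraint on an antichain $A$ of size $n$ and give the other vertices coefficient zero. The knapsack polytope is then the face of $P$ on which $x=1$ on $\ell(A)-A$ and $x=0$ outside $\ell(A)$. Apply Lemma 1. □

The hypothesis of Theorem 1 cannot simply be deleted. Let $V$ consist of two disjoint chains with $n/2$ vertices each, so that $e(V)=\binom n{n/2}$. An ideal is a pair $(i,j)$ of prefix lengths, and it is feasible exactly when $j\le k(i)$ for some nonincreasing function $k$. The distributions $\xi,\eta$ of the two lengths are affine coordinates on $P$. By the supply-demand theorem, two probability vectors $\xi,\eta$ represent a point of $P$ exactly when $\sum_{i'\ge i}\xi_{i'}\le\sum_{j\le k(i)}\eta_j$ for all $i$. Hence $f(V)=O(n)$.

## 4 Liftings

Let $V_0$ be any partial order on $m$ vertices, and let $Y$ be a set of auxiliary variables. Given nonempty sets $Z_0,\dots,Z_m\subseteq\{0,1\}^Y$, called *layers*, define

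$$Q=\operatorname{conv}\{(x^S,y): S\text{ is a lower ideal of }V_0,\ y\in Z_{|S|}\}.$$

For $c\in\mathbb R^Y$ put $\varphi(j)=\max\{c\cdot y:y\in Z_j\}$. Call $c$ *convex* if

$$\varphi(j-1)-2\varphi(j)+\varphi(j+1)>0\qquad(0<j<m).$$

A *tie* of $c$ is a difference $y-y'$ of two maximizers of $c$ in the same layer.

**Proposition 2** *Let $c$ be convex, let $V_0$ be indexed to satisfy Property 1, and put $b_j=\varphi(j-1)-\varphi(j)$. Then*

$$\sum_{j=1}^m b_jx_j+c\cdot y\le\varphi(0)\tag{2}$$

*is valid for $Q$. The extreme points of the face it defines are the points $(x^{\{1,\dots,j\}},y)$ with $0\le j\le m$ and $y$ a maximizer of $c$ in $Z_j$. The dimension of this face is $m$ plus the rank of the ties of $c$.*

**Proof:** Convexity gives $b_1>\dots>b_m$. A set $S$ of size $j$ therefore has $b(S)\le\varphi(0)-\varphi(j)$, with equality only for $S=\{1,\dots,j\}$. This set is a lower ideal by Property 1. The first two statements follow. The third holds because the $m+1$ vectors $x^{\{1,\dots,j\}}$ are affinely independent. □

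The coefficients $b_j$ are those obtained by lifting $c\cdot y\le\varphi(0)$ sequentially over $Q$ in the order $1,\dots,m$. The face determines both this order and the maximizers of $c$ in every layer.

## 5 A Class of Facets

One convex vector gives $e(V_0)$ faces. In view of (1), we need nearly $n^{|Y|}$ convex vectors, each with enough ties to make (2) a facet.

The plan is to determine the coordinates of $c$ one after another. Each will be fixed by a tie, which may be placed in any of $2^s$ layers. The choice of layer adds to the coordinate a subset sum of a vector $\gamma\in\mathbb R^s$. Further ties determine $\gamma$ itself and make all of its subset sums different.

Fix $s\ge3$. A *scheme* is a set $Y$ containing two disjoint ordered sets $U,U'$ of $s$ variables each, together with a listing of $Y-U'$. The first $p$ listed variables are *free*. Every other listed variable $k$ has a *tail* $T_k$, which is a set of at most two earlier variables. After the free variables, the list has three parts.

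1. There are $s$ *ladders*, numbered $0,\dots,s-1$. A ladder of length $t$ consists of variables $v_1,v_1',v_1'',v_2,\dots,v_{t-1}',v_{t-1}'',v_t$. The tail of $v_1$ is empty, the tails of $v_i'$ and $v_i''$ are $\{v_i\}$, and the tail of $v_{i+1}$ is $\{v_i',v_i''\}$. We call $v_t$ the *end* of the ladder.
2. There is a variable $h$, whose tail consists of the end of ladder 0.
3. There is a *main part* $D\supseteq U$ of $d$ variables, whose tails contain no ladder variable.

The lengths of the ladders are

$$t_0=2d+7,\qquad t_i=\lceil 3s/(s-i)\rceil\quad(1\le i<s).$$

Thus $|Y|=O(p+d+s\log s)$. Define *heights* by $H_h=1$, by $H_k=-H(T_k)$ for $k\in D$, and by $H_k=0$ elsewhere. We require that $H=0$ on $U$.

The *moves* of the scheme are the sets $\{k\}\cup T_k$, each with *head* $k$, and $s-1$ *closing moves*. Closing move $i$, for $1\le i<s$, consists only of the end of ladder $i$, which is its head. The number of moves is

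$$N=|Y|-p-1.$$

The incidence vector of a move $M$ is written $y^M$. For $\beta\in\{0,1\}^s$, let $\beta^U$ and $\beta^{U'}$ be the vectors of $\mathbb R^Y$ obtained by placing $\beta$ on $U$ and on $U'$, with zeros elsewhere.

**Property 2**

*(a) Every point of $Z_j$ has the form $w$ or $w+y^M$, where $M$ is a move and $w$ is a 0/1 vector supported on $D\cup U'$ with $H\cdot w=j^2$.*

*(b) For every move $M$ and every $\beta\in\{0,1\}^s$, some layer consists of exactly two points, whose difference is $\delta(M,\beta)=y^M+\beta^{U'}-\beta^U$.*

*(c) The dimension of $Q$ is at most $m+|Y|-p$.*

**Theorem 2** *If the layers satisfy Property 2, then $Q$ has at least $2^{sN-1}e(V_0)$ facets of the form (2).*

**Proof:** Choose a vector $\beta_M\in\{0,1\}^s$ for each move, uniformly and independently. For $c\in\mathbb R^Y$ write $\gamma=c|_U-c|_{U'}\in\mathbb R^s$. The equations $c\cdot\delta(M,\beta_M)=0$ read

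$$c(M)=\gamma\cdot\beta_M\qquad\text{for every move }M.\tag{3}$$

Given $\gamma$ and the values of $c$ on the free variables, the equations for the nonclosing moves determine $c$ uniquely along the list. The values on $U'$ then follow from the definition of $\gamma$.

Write $\beta_k$ for the vector chosen for the move $\{k\}\cup T_k$. Along a ladder we obtain

$$c_{v_1}=\gamma\cdot\beta_{v_1},\qquad c_{v_{i+1}}=2c_{v_i}+\gamma\cdot(\beta_{v_{i+1}}-\beta_{v_i'}-\beta_{v_i''}).$$

Consequently $c_h=\gamma\cdot r_0$, and the equation for closing move $i$ becomes $\gamma\cdot r_i=0$, where $r_0,\dots,r_{s-1}$ are independent random integer vectors. The sum $\sum_{i=1}^t2^{t-i}\beta_{v_i}$ is uniform on $\{0,\dots,2^t-1\}^s$. Hence, after conditioning on the other choices that enter it, $r_i$ is uniform on a translate of $\{0,\dots,2^{t_i}-1\}^s$.

Call the choice of the vectors $\beta_M$ *good* if the following two conditions hold.

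(i) For every nonzero $u\in\{0,\pm1\}^s$, the vectors $u,r_1,\dots,r_{s-1}$ are linearly independent.

(ii) The vector $\gamma$ orthogonal to $r_1,\dots,r_{s-1}$ with $\|\gamma\|_\infty=1$, which is unique up to sign by (i), satisfies $|\gamma\cdot r_0|>12\cdot4^d$.

We first show that at least half of the choices are good. A subspace of dimension at most $i$ projects injectively onto some $i$ coordinates, an observation used by Odlyzko [1988]. For fixed $u$, the probability that $r_i$ lies in the span of $u,r_1,\dots,r_{i-1}$ is therefore at most $2^{-t_i(s-i)}\le8^{-s}$. Thus (i) fails with probability at most $s(3/8)^s<1/4$.

Now condition on $r_1,\dots,r_{s-1}$ satisfying (i), and on all coordinates of $r_0$ except one at which $\gamma$ is $\pm1$. At most $24\cdot4^d+1$ values of that coordinate violate (ii), and each has probability at most $2^{-2d-7}$. So (ii) fails with conditional probability less than $1/4$. It follows that there are at least $2^{sN-1}$ good choices.

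Fix a good choice. By (i) the solutions of (3) form a space of dimension $p+1$. The vectors $\delta(M,\beta_M)$ therefore have rank $|Y|-p-1$. Let $c$ be the solution that vanishes on the free variables, has $\|\gamma\|_\infty=1$, and has $\lambda=c_h>0$. By (ii), $\lambda>12\cdot4^d$.

We claim that $c$ is convex. Equation (3) gives $|c(M)|\le s$ for every move. The vector $\varepsilon=c-\lambda H$ vanishes on $h$ and on the free variables, and $|\varepsilon_k+\varepsilon(T_k)|\le s$ for $k\in D$. By induction, $|\varepsilon_k|\le s(2^i-1)$ for the $i$th variable $k$ of $D$. Since $\varepsilon|_{U'}=\varepsilon|_U-\gamma$, we have $|\varepsilon_k|\le s2^d$ throughout $D\cup U'$. As $s\le d$, Property 2(a) gives

$$|c\cdot y-\lambda j^2|\le 2d\cdot s2^d+s\le3d^22^d\le6\cdot4^d\qquad(y\in Z_j).$$

Every second difference of $\varphi$ is thus at least $2\lambda-24\cdot4^d>0$, which proves the claim.

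For each move $M$ and each $\beta$ we have

$$c\cdot\delta(M,\beta)=\gamma\cdot(\beta_M-\beta).$$

By (i) this vanishes exactly when $\beta=\beta_M$. Both points of the layer supplied by Property 2(b) are therefore maximizers when $\beta=\beta_M$, and only one is a maximizer otherwise.

By Proposition 2, every linear extension of $V_0$ now gives a proper face of $Q$ of dimension at least $m+|Y|-p-1$. By Property 2(c) this face is a facet. It determines the linear extension and the maximizers in each layer, and hence it determines every $\beta_M$. All the facets obtained are therefore distinct. □

## 6 The Knapsack Constraint

It remains to produce layers with Property 2 from a single constraint. The value $j^2$ will be computed by a circuit. If the equation of every gate held at every feasible point, each gate would remove a dimension and cost a factor of about $n$. We therefore use two copies of the circuit. While one copy computes, moves in the other violate individual gate equations but preserve their weighted sum.

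Let $L$ satisfy $2^{L-1}\le n<2^L$. Let $\rho\ge1$ and $s\ge3$ be integers with $\rho+s=L-2$, to be fixed below. For $0\le j<2^L$, put $\tau(j)=j\bmod2^\rho$, and let $\beta(j)\in\{0,1\}^s$ consist of the binary digits of $j$ in positions $\rho,\dots,\rho+s-1$.

**The circuit.** Two $L$-bit integers can be multiplied by a Boolean circuit with $O(L\log L)$ gates of fan-in two. This is the circuit form of the theorem of Harvey and van der Hoeven [2021]. (The older circuits of Schönhage and Strassen [1971] would cost only a further factor $\log\log\log n$ in each occurrence of $\kappa$.)

Take such a circuit for $j\mapsto j^2$, and complement every wire that has value 1 on input 0. The inputs and outputs are unaffected. Each gate now vanishes at $(0,0)$, so it is a sum modulo 2 of some of $y_1$, $y_2$, and $y_1y_2$. It can be built from a bounded number of half adders, each described by an equation

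$$y_1+y_2-y_{\rm sum}-2y_{\rm carry}=0.\tag{4}$$

Let $W_0$ and $W_1$ be the wire sets of two copies of this circuit, and let $y_{\mu,i}$ denote input digit $i$ of copy $\mu$. Let $w^\mu(j)$ be the vector of wire values of copy $\mu$ on input $j$, extended by zeros. Note that $w^\mu(0)=0$. Introduce $U=\{u_0,\dots,u_{s-1}\}$ and $U'=\{u_0',\dots,u_{s-1}'\}$, with the equations

$$y_{u_i}+y_{u_i'}-y_{0,\rho+i}-y_{1,\rho+i}=0\qquad(0\le i<s).\tag{5}$$

On binary vectors the left sides of (4) and (5) have absolute value at most 3. Multiply all these equations by distinct powers of 4 and add them, obtaining $C\cdot y=0$. Let $J\cdot y$ be the sum of the two input numbers and $H\cdot y$ the sum of the two output numbers. Lemma 2 immediately gives the following.

**Lemma 3** *A 0/1 vector $y$ supported on $W_\mu\cup U$ satisfies $C\cdot y=0$ if and only if $y=w^\mu(j)+\beta(j)^U$ for some $0\le j<2^L$. In that case $J\cdot y=j$ and $H\cdot y=j^2$. The same holds with $U'$ in place of $U$.*

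**The scheme.** We embed these variables in a scheme with $p=2$ and extend $C,J,H$ to all of it. The two free variables receive the triples $(C_k,J_k,H_k)=(1,0,0)$ and $(0,1,0)$. The ladder variables receive $(0,0,0)$, and $h$ receives $(0,0,1)$. A variable of the main part receives minus the sum of the triples in its tail.

Appending one variable to the main part negates an available triple. Appending three produces the sum of two available triples, equal or not: negate each, and take the two new variables as a tail. An empty tail produces zero.

The triples prescribed on $W_0\cup W_1\cup U$ are signed sums of unit triples multiplied by powers of 2. The total number of terms and the largest exponent are both $O(L\log L)$. So $O(L\log L)$ variables suffice to produce all the powers and then the negative of every prescribed triple. Finally, append each variable of $W_0\cup W_1\cup U$, with the variable carrying its negative as its tail. No wire occurs in a tail.

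The heights of this scheme agree with $H$, and every move satisfies

$$C(M)=J(M)=0.\tag{6}$$

Moreover $|Y|\le\kappa_1L\log L$ for a constant $\kappa_1$ that does not depend on $\rho$ and $s$. We now fix $\rho$ as the least integer with $2^\rho>2\kappa_1L\log L$.

Give the moves distinct *addresses* $\tau_M\in\{1,\dots,2N\}$, odd if $M$ meets $W_0$ and even otherwise. A move contains at most one wire. Hence a move whose address has parity $\mu$ is disjoint from $W_\mu$.

**The layers.** The layers are specified by at most nine small linear systems. For $\mu=0,1$, system $A_\mu$ contains the inequality $y(Y-(W_\mu\cup U))\le0$. In addition, $A_0$ contains $y_{0,0}\le0$, and $A_1$ contains $y(W_1)\le|W_1|\,y_{1,0}$.

For the other systems, color the listed variables greedily with three colors so that no variable has the color of a member of its tail. Divide the nonclosing moves into classes according to the color of the head and the parity of the address. The closing moves form one more class. There are at most seven classes. Within a class the heads are distinct, and no move contains the head of another.

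Number the variables $1,\dots,|Y|$, and let $k(M)$ be the head of $M$. The system for a class $\mathcal M$ of parity $\mu$ is

$$\sum_{M\in\mathcal M}y_{k(M)}\le1,\tag{7}$$

$$\sum_{k\notin W_\mu\cup U'}k^i\,y_k=\sum_{M\in\mathcal M}\Big(\sum_{k\in M}k^i\Big)y_{k(M)}\qquad(i=0,1,2,3),\tag{8}$$

$$\sum_{i<\rho}2^i\,y_{\mu,i}=\sum_{M\in\mathcal M}\tau_M\,y_{k(M)}.\tag{9}$$

Let $Z_j$ consist of the binary vectors that satisfy $C\cdot y=0$, $J\cdot y=j$, and at least one of the systems.

**Lemma 4** *If $2^{L-2}\le m<2^L$, then $Z_0,\dots,Z_m$ are nonempty and satisfy Property 2, and $Z_0=\{0\}$.*

**Proof:** Consider binary vectors with $C\cdot y=0$. By Lemma 3, those satisfying $A_\mu$ are the vectors $w^\mu(j)+\beta(j)^U$ with $j\equiv\mu\pmod 2$ or $j=0$. In particular, every layer is nonempty.

Suppose next that $y$ satisfies (7), (8), and (9). If all heads of the class have value zero, then (8) with $i=0$ shows that $y$ is supported on $W_\mu\cup U'$. Thus $y=w^\mu(j)+\beta(j)^{U'}$, and (9) gives $\tau(j)=0$.

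Otherwise exactly one head $k(M)$ has value 1. By (8), the support of $y$ outside $W_\mu\cup U'$ has the same size and the same first three power sums as $M$. Since $|M|\le3$, Newton's identities show that it equals $M$. By (6), Lemma 3 applies to $y-y^M$. Hence

$$y=w^\mu(j)+\beta(j)^{U'}+y^M,\qquad J\cdot y=j,\qquad\tau(j)=\tau_M.$$

Conversely, every such vector satisfies $C\cdot y=0$ and the system of its class.

This proves Property 2(a) and $Z_0=\{0\}$. It also shows that if $\tau(j)=\tau_M$ and $\mu$ is the parity of $j$, then

$$Z_j=\{\,w^\mu(j)+\beta(j)^U,\ \ w^\mu(j)+\beta(j)^{U'}+y^M\,\}.\tag{10}$$

Every pair $(\tau_M,\beta)$ equals $(\tau(j),\beta(j))$ for some $j<2^{L-2}$, which gives (b). Finally, $Q$ satisfies the independent equations $C\cdot y=0$ and $x(V_0)=J\cdot y$, which gives (c). □

The choice among the systems must now be expressed by equations. Adding variables can reduce the number of facets, so the slack variables are given a redundant representation.

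**Lemma 5** *With $O(\log L)$ further binary variables and a bounded number of equations one can define a polytope $F$ with the following properties. It is the convex hull of the binary solutions in which $x$ represents a lower ideal of $V_0$. It has at least as many facets as $Q$ has facets containing the origin.*

**Proof:** Write all the systems as inequalities $q\cdot y\le q_0$. Their number is bounded, each has $q_0\in\{0,1\}$, and each has $\|q\|_1\le2^t$ for a common integer $t=O(\log L)$.

Introduce a binary variable $\sigma_i$ for each system $i$. For each inequality introduce its own block $z$ of binary variables, three with each of the weights $1,2,\dots,2^t$. Let $\nu(z)$ be their weighted sum, which can take every integer value from 0 to $2^{t+1}$. Impose

$$x(V_0)=J\cdot y,\qquad C\cdot y=0,\qquad\sum_i\sigma_i=1,\tag{11}$$

and, for each inequality of system $i$,

$$q\cdot y+\nu(z)=q_0\sigma_i+2^t(1-\sigma_i).\tag{12}$$

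Equation (12) can always be solved for $z$ when $\sigma_i=0$. When $\sigma_i=1$ it can be solved exactly when $q\cdot y\le q_0$. Thus $F$ projects onto $Q$.

Let $K$ be the space of solutions of the homogeneous forms of (11) and (12) with $x=0$ and $y=0$. Then $\dim F\le\dim Q+\dim K$. We claim that the differences of points of $F$ lying over the origin span $K$.

The origin satisfies every system, so $\sigma$ may be any unit vector there. It is therefore enough to show that, in one block, the differences of binary solutions of $\nu(z)=2^t$ span the kernel of $\nu$. Use the representation of $2^t$ by one term, together with the representations

$$2^t=2^{t-1}+\dots+2^{i+1}+2^i+2^i\qquad(0\le i<t).$$

Every weight occurs in one of these, and none occurs three times. Varying the copies used gives the difference of any two unit vectors of equal weight. Comparing successive representations gives the exchange of two items of weight $2^i$ for one of weight $2^{i+1}$. These vectors span the kernel, and the claim follows.

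The inverse image of a facet of $Q$ containing the origin is now a proper face of $F$ of dimension at least $\dim Q-1+\dim K$. It is therefore a facet, and distinct facets have distinct inverse images. □

**Proof of Theorem 1:** The construction uses $N+O(\log L)=O(L\log L)$ auxiliary variables in all. Identify them with isolated vertices of $V$, and let $V_0$ consist of the remaining $m$ vertices. For large $n$ we have $2^{L-2}\le n/2\le m<2^L$.

By Lemma 4 and Theorem 2, $Q$ has at least $2^{sN-1}e(V_0)$ facets of the form (2). They contain the origin because $Z_0=\{0\}$. By Lemma 5, $F$ has at least as many facets.

Use Lemma 2 to combine (11) and (12) into one equation, giving $x(V_0)=J\cdot y$ the multiplier 1. Every vertex of $V_0$ then has coefficient 1. Since the number of equations is bounded, all coefficients have absolute value $2^{O(L\log L)}=n^{O(\log\log n)}$.

Complement each auxiliary variable whose coefficient is negative. These vertices are isolated, so the precedence constraints are unaffected. Writing $x$ now for the vector of all $n$ variables, the equation takes the form $a\cdot x=\alpha$ with $a\ge0$. Hence $F$ is affinely equivalent to the face of $P$ on which the knapsack constraint is tight.

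Lemma 1, inequality (1), and $2^s>n/2^{\rho+2}$ now give

$$f(V)\ \ge\ 2^{sN-1}e(V_0)\ \ge\ \frac{e(V)}{2^{(\rho+2)N+1}\;n^{\,n-m-N}}.$$

Here $(\rho+2)N=O(L(\log L)^2)$ and $n-m-N=O(\log L)$. The denominator is therefore $n^{O((\log\log n)^2)}$. □

## 7 General 0/1 Polytopes

If the layers may be chosen freely, the circuit is unnecessary. The ladders can also be shortened by using the following theorem of Bourgain, Vu, and Wood [2010]. Fix $0<\theta<1$ and a finite set of integers. If the entries of a $k\times k$ matrix are independent, lie in that set, and take no value with probability greater than $\theta$, then the matrix is singular with probability at most $(\sqrt\theta+o(1))^k$.

**Theorem 3** *For all sufficiently large $n$ there is an $n$-dimensional 0/1 polytope with at least $(n-O(\log\log n))!$ facets.*

**Proof:** We first show that, for large $s$, Theorem 2 remains true with $t_1=\dots=t_{s-1}=4$. These lengths were used only to bound the probability that (i) fails.

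With the new lengths, the entries of $r_1,\dots,r_{s-1}$ are independent bounded integers, and none takes a value with probability greater than $1/16$. Fix a nonzero $u\in\{0,\pm1\}^s$, and assume by symmetry that $u_1=1$. Column operations reduce $\det(u,r_1,\dots,r_{s-1})$ to the determinant with entries $r_{ik}-u_kr_{i1}$, where $1\le i<s$ and $2\le k\le s$. After conditioning on the $r_{i1}$, the quoted theorem applies. Thus (i) fails with probability at most $3^s(1/4+o(1))^{s-1}=o(1)$.

Now take $L$ as in Section 6 and a scheme with $p=0$. Its main part is built from $h$ as before. It contains two sets $W_0,W_1$ of variables, each with heights $1,2,\dots,2^{2L-1}$, none of which occurs in a tail. The variables of $U$ have empty tails. With the shorter ladders, $|Y|=O(L)$ for every $s\le L$.

Choose $\rho$ with $2N<2^\rho=O(L)$, put $s=L-2-\rho$, and assign addresses as before. Let $w^\mu(j)$ place the binary digits of $j^2$ on $W_\mu$. Let $V_0$ be an antichain of size $m=n-|Y|$. Define $Z_j$ by (10) when $\tau(j)$ is an address, and put $Z_j=\{w^0(j)\}$ otherwise.

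Property 2 holds by construction. The facets found in Theorem 2 have dimension at least $n-1$, so $Q$ has dimension $n$. Since $N=n-m-1$, the number of its facets is at least

$$2^{sN-1}m!\ \ge\ \frac{n!}{2^{(\rho+2)N+1}\,n}\ =\ n!\,n^{-O(\log\log n)}.$$

The stated form follows as in Corollary 1. □

Together with the bound of Fleiner, Kaibel, and Rote [2000], this gives

$$2\log n-O(1)\ \le\ \log\frac{n!}{g(n)}\ \le\ O(\log n\log\log n).$$
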